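# Posterior Sampling Without Resets on an Optimal Deterministic Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-episodic posterior sampling for reinforcement learning (PSRL) when the posterior may be recomputed only at a few times, fixed in advance. Theocharous et al. obtained $\widetilde O(\sqrt T)$ Bayes regret on such a schedule by assuming that the posterior concentrates on the true parameter. We prove $\widetilde O(\sqrt T)$ Bayes regret with no assumption of concentration, identifiability or coverage. The result holds for every prior on a uniformly mixing family with bounded eluder dimension and metric entropy, and for general state and action spaces. The algorithm updates its posterior $O(\tau\log T)$ times, where $\tau$ is the mixing time, whatever the dimension of the model. We show that every algorithm needs $\Omega(\tau\log T)$ updates, even if it chooses the update times from the data. Without mixing, a deterministic schedule needs polynomially many. Finally, we verify our complexity assumption for analytic parametrizations and for a model of sequential recommendations.

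## 1 Introduction

PSRL draws a model from the posterior and acts for a while as if the draw were true [Thompson, 1933; Strens, 2000; Osband et al., 2013]. In a continuing problem, no reset tells the learner when to look at its data again. The usual rules wait for a visit count or a determinant to double [Jaksch et al., 2010; Abbasi-Yadkori and Szepesvári, 2015; Ouyang et al., 2017]. These rules monitor every transition, and their number of updates grows with the size of the model. Data-dependent update times are also delicate to analyze for PSRL [Osband and Van Roy, 2016].

Theocharous et al. [2017] asked for something better suited to large systems: logarithmically many updates, at times that are fixed beforehand and do not depend on the model. Their algorithm, DS-PSRL, updates at times $1,2,4,\dots$ and has $\widetilde O(\sqrt T)$ Bayes regret for a scalar Lipschitz parameter. The proof assumes that the sampled parameter has squared error $\widetilde O(1/n)$ after $n$ steps. This assumption supplies the exploration that one would like the algorithm to perform. Without it, DS-PSRL can have regret of order $T/\log T$ (Section 5).

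Later work on continuing problems meets parts of this goal. Xu et al. [2024] resample at data-independent times, but update polynomially often. He et al. [2024] treat general function classes with logarithmically many updates, but the update times depend on the data and their number grows with the dimension. For uniformly mixing problems, Abbasi-Yadkori et al. [2019] and Wei et al. [2021] use fixed schedules with polynomially many updates, and they assume that the features are excited.

More is known when the state is reset after each of $K$ episodes. In tabular problems, the number of fixed batches can be of the order of the episode length plus $\log\log K$ [Qiao et al., 2022; Zhang et al., 2022]. Huang et al. [2022] and Qiao and Wang [2023] study the corresponding pure exploration problem for linear models. For general function classes, the bound of Xiong et al. [2023] needs about $\sqrt K$ fixed batches to give $\sqrt K$ regret. Batched Thompson sampling has been analyzed for bandits [Kalkanlı and Özgür, 2021; Karbasi et al., 2021]. The episodic methods with few batches explore outward from the initial distribution, one layer at a time. In a continuing problem the starting distribution is unknown, and it moves after every update.

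We show that the goal of Theocharous et al. can be reached in uniformly mixing problems, and we determine the order of the number of updates required. Our algorithm separates two operations that DS-PSRL performs together: updating the posterior, and drawing from it. It updates $O(\tau\log T)$ times and redraws from the same posterior in between. It has no bonuses, experimental designs or forced exploration. Its regret is $\sqrt T$ times a polynomial in $\tau$, $\log T$ and the complexity of the family. A matching lower bound shows that data-dependent schedules cannot use fewer updates, up to a constant factor. We know of no earlier guarantee for continuing problems with a logarithmic, dimension-free number of updates that does not assume some form of identifiability.

Sections 2 and 3 give the setting and the main theorem. Section 4 derives the theorem from lemmas that are proved in the appendices. Section 5 gives lower bounds, and Section 6 treats smooth models and recommendations.

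## 2 Problem Formulation

Consider MDPs $(\mathcal X,\mathcal A,\ell,P_\theta)$, $\theta\in\Theta$, with a known loss $\ell:\mathcal X\times\mathcal A\to[0,1]$ and a fixed initial state. The true parameter $\theta_*$ is drawn from a known prior. A policy is a measurable map $\mathcal X\to\mathcal A$. Let $\pi_\theta$ be a policy with the smallest average loss in model $\theta$, and let $J(\theta)$ be that loss. Writing $z_t=(x_t,a_t)$, the Bayes regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(\ell(z_t)-J(\theta_*)\big).$$
All spaces are standard Borel, and $P_\theta$ and $\pi_\theta$ are jointly measurable. The suprema over $\Theta$ used below are then universally measurable.

A learner *uses $m$ batches* if it inspects its history at only $m$ times, the first being $t=1$. At each of these times it commits to a possibly random sequence of policies, one per step, and follows that sequence until the next inspection. Let $\mathcal F_j$ be the history at the start of batch $j$, and let $\Pi_j$ be a fixed version of the posterior given $\mathcal F_j$. The following fact is immediate from the definition of $\Pi_j$.

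**Lemma 1** (Posterior Sampling [Osband et al., 2013]). *If $\vartheta$ is drawn from $\Pi_j$ using independent randomness, then $\vartheta$ and $\theta_*$ are independent and identically distributed given $\mathcal F_j$.*

For a measure $\nu$, we write $\nu(f)$ for the integral of $f$ and $|\nu|$ for the total mass. Let $\mathrm{TV}(P,Q)=\sup_S|P(S)-Q(S)|$, and define
$$\Delta_{\theta,\theta'}(z)=\mathrm{TV}\big(P_\theta(\cdot|z),P_{\theta'}(\cdot|z)\big).$$
Logarithms are natural, and $\lesssim$ hides absolute constants only.

## 3 The Proposed Algorithm: Geometric Schedule PSRL

> **Inputs:** a prior, a horizon $T\ge4$, a mixing time $\tau$, and a warm-up size $n_0$ (by default $\lceil\sqrt T\rceil$).
>
> Set $H=\tau\lceil100\log T\rceil$, $r=128H$ and $L=\lceil\sqrt T\rceil$.
>
> **For** $j=1,2,\dots$, until time $T$:
>
> 1. Compute the posterior $\Pi_j$.
> 2. If $j\le r$, set $n_j=n_0$ and $L_j=H$. Otherwise set $n_j=\lceil(1+\frac1{128\tau})^{j-r}\rceil$ and $L_j=L$.
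> 3. Repeat $2n_j$ times: draw $\vartheta\sim\Pi_j$ and follow $\pi_\vartheta$ for $L_j$ steps.

*Figure 1: The GS-PSRL algorithm.*

We call the steps taken under one draw an *episode*. The state is never reset between episodes. The first $r$ batches form a warm-up with short episodes, after which the batches grow geometrically. With the default $n_0$, the entire schedule depends only on $T$ and $\tau$.

We make two assumptions. The first is the standard uniform mixing condition.

**Assumption A1** *(Uniform Mixing).* There is an integer $\tau\ge1$ such that, in every model and under every policy, the laws of the state after $\tau$ steps from any two initial states are within $1/2$ in total variation.

A1 does not require any state to be revisited. It also does not make exploration easy: the combination lock in Section 5 satisfies it.

The second assumption bounds the complexity of the family, following Russo and Van Roy [2013] and Osband and Van Roy [2014]. A point $z$ is *$\epsilon$-independent* of $z_1,\dots,z_k$ if some pair $\theta,\theta'$ has $\Delta_{\theta,\theta'}(z)>\epsilon$ and $\sum_i\Delta_{\theta,\theta'}(z_i)^2\le\epsilon^2$.

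**Assumption A2** *(Bounded Complexity).* There are integers $D,N\ge1$ with the following properties.

- For each $\epsilon\ge T^{-2}$, a sequence in which every point is $\epsilon$-independent of its predecessors has length at most $D$.
- There is a set $\Theta_0\subseteq\Theta$ of size at most $N$ such that every $\theta$ has some $\theta_0\in\Theta_0$ with $\sup_z\Delta_{\theta,\theta_0}(z)\le T^{-10}$.

For $S$ states and $A$ actions, one can take $D=SA$ and $\log N\lesssim S^2A\log(ST)$. Section 6 gives examples in which $D$ and $N$ do not depend on the state and action spaces.

**Theorem 1.** *Under A1 and A2, GS-PSRL uses $O(\tau\log T)$ batches. For every prior, with $\beta=200\log(NT)$,*
$$R_T\lesssim H^{7/2}D^2\sqrt{\beta T}+H^2n_0+H^{19}D^6\beta\,\frac{T}{n_0}.$$
*In particular, the default schedule gives $R_T\le\mathrm{poly}(\tau,D,\log N,\log T)\sqrt T$. The choice $n_0=\lceil H^{17/2}D^3\sqrt{\beta T}\rceil$ gives $R_T\lesssim H^{21/2}D^3\sqrt{\beta T}$.*

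The polynomial is large and we do not claim that it is sharp. The sharp quantities are the number of updates and the power of $T$. Since the prior is arbitrary, there is also a worst-case guarantee.

**Corollary 1.** *There is a distribution over priors such that GS-PSRL, run with a prior drawn from it, satisfies the bound of Theorem 1 in expectation at every fixed $\theta_*\in\Theta$.*

## 4 Sketch of Analysis

We may assume that $n_0\ge H^{19}D^6\beta$ and that the warm-up ends before time $T$, since otherwise the bound is trivial. Set
$$\delta=T^{-8},\qquad \gamma=2^{-H/\tau}\le T^{-60},\qquad \bar\beta=\beta\log T,\qquad \eta_0=2^{-23}H^{-6}D^{-2}.$$
Then $\eta_0\ge1/T$ and $L\ge2H$. Statements involving $\mathcal F_{j+1}$ refer to batches $j$ completed before time $T$.

Let $\mu_{\vartheta,\theta}$ be the stationary law of $z_t$ when $\pi_\vartheta$ is run in model $\theta$, and let $\mu_\theta=\mu_{\theta,\theta}$. A superscript $X$ denotes the state marginal. The *ideal chain* of $\theta$ is the two-sided stationary trajectory of $\pi_\theta$ in model $\theta$. The proof tracks how much of the ideal chain of $\theta_*$ has been learned.

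By A1, $s$ steps of a policy contract total variation by a factor of at most $2^{-\lfloor s/\tau\rfloor}$. These factors sum to $2\tau$ over $s\ge0$. If $\mu$ is stationary for a kernel $K$, then $\mu-\mu K'^n=\sum_{s<n}\mu(K-K')K'^s$. Hence
$$\mathrm{TV}(\mu_{\vartheta,\theta},\mu_{\vartheta,\theta'})\le2\tau\,\mu_{\vartheta,\theta}(\Delta_{\theta,\theta'}).\tag{1}$$

Define $\rho_{j,\theta}=\int\mu^X_{\vartheta,\theta}\,\Pi_j(d\vartheta)$. A *fresh episode* of batch $j$ starts from $\rho_{j,\theta_*}$, independently draws $\vartheta\sim\Pi_j$, and runs $\pi_\vartheta$ in model $\theta_*$ for $L_j$ steps. It is independent of the actual batch given $(\mathcal F_j,\theta_*)$. Whatever happened before, an odd-numbered episode ends in a state whose law is within $\gamma$ of $\rho_{j,\theta_*}$. This gives the following fact.

**(C)** Given $(\mathcal F_j,\theta_*)$, the $n_j$ even-numbered episodes of batch $j$ are within $n_j\gamma$ in total variation of $n_j$ independent fresh episodes.

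We measure uncertainty by the *width*
$$w_j(z)=\sup\Big\{\Delta_{\theta,\theta'}(z):\ \sum_{t\text{ before batch }j}\Delta_{\theta,\theta'}(z_t)^2\le\beta\Big\},$$
which is nonincreasing in $j$. Widths and estimates appear only in the analysis.

**Lemma 2** (Estimation). *There is an $\mathcal F_j$-measurable set $V_j\subseteq\Theta$ with $\mathbb P(\theta_*\notin V_j)\le\delta$ and $\Delta_{\theta,\theta'}\le w_j$ for all $\theta,\theta'\in V_j$. There is also an $\mathcal F_{j+1}$-measurable probability measure $\hat\rho_j$ such that $\mathrm{TV}(\hat\rho_j,\rho_{j,\theta_*})\le\sqrt{\beta/n_j}$ with probability at least $1-\delta$.*

**Lemma 3** (Regret Decomposition).
$$R_T\lesssim H^2n_0+\tau\sqrt T+\tau L\sum_{j>r}n_j\,\mathbb E\,\mu_{\theta_*}(w_j).$$

The next lemma says that a batch reduces the width at the points that it tends to visit.

**Lemma 4** (Fresh Episodes). *Let $\eta\in[1/T,1]$ and $f=\min\{1,w_{j+1}^2/\eta^2\}$. For a fresh episode $(z'_s)$ of batch $j$ and any $h\le L_j$,*
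$$\mathbb E\Big[\sum_{s=1}^hf(z'_s)\,\Big|\,\mathcal F_j,\theta_*\Big]\le\frac{2D}{n_j}\Big(h+\frac{\bar\beta}{\eta^2}\Big).$$

A point of the ideal chain is correlated with the batch through $\theta_*$, so Lemma 4 does not apply to it. We handle this with a pointwise inequality.

**Lemma 5** (Transfer). *Let $\nu$ be a measure on $\mathcal X\times\mathcal A$ with $|\nu|\le1$, let $k\ge1$ be an integer, and let $\eta$ and $f$ be as in Lemma 4. There is a function $\psi\ge0$, depending only on $(\nu,k,\eta)$, such that $\nu(\psi)\le D/k$ and, for every history and every $z$,*
$$\mathbf 1\{w_{j+1}(z)>\eta\}\le\psi(z)+k\,\nu(f).$$

The following lemma takes the place of a reset. It says that the optimal trajectory keeps passing through the region occupied by the learner, wherever that region moves.

**Lemma 6** (Hitting). *Fix a model and a measurable set $A\subseteq\mathcal X$. Suppose the stationary law of some policy gives $A^c$ mass at most $1/(8\tau)$. Then under every policy and from every state, the probability of avoiding $A$ for $H$ consecutive steps is at most $T^{-20}$.*

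Call $U_j=\{z:w_j(z)>\eta_0\}$ the *unknown set*. We say that $\theta$ is *ready at batch $j$* if its ideal chain avoids $U_j$ throughout a given window of $H$ steps with probability at least $1/2$. A ready parameter stays ready. Let $b$ be the probability that $\theta_*$ is not ready at batch $r+1$.

**Lemma 7** (Warm-up). $\ b\lesssim H^{18}D^6\bar\beta/n_0$.

Once $\theta_*$ is ready, a fraction of order $1/\tau$ of its visits to $U_j$ follow $H$ known steps. Sampled policies reproduce such visits in the true model, because the chain forgets its starting point during those steps. So each batch removes a fraction of order $1/\tau$ of the unknown mass. To state this, let
$$u_j=\mathbb E\,\mu_{\theta_*}(U_j),\qquad e_j=\mathbb E\,\mu_{\theta_*}(\min\{w_j,\eta_0\}),$$
so that $\mathbb E\,\mu_{\theta_*}(w_j)\le u_j+e_j$.

**Lemma 8** (Contraction). *For $j>r$ and an absolute constant $c$,*
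$$e_{j+1}\le\frac{e_j}2+4D\tau\eta_0(e_j+u_j)+c\bigg(\frac{D^2\eta_0}{n_j}+D\sqrt{\frac{\bar\beta}{Ln_j}}\bigg),$$
$$u_{j+1}\le\Big(1-\frac1{32\tau}\Big)u_j+\frac b{32\tau}+2DHe_j+\frac{cD^2}{n_j}\Big(1+\frac{\bar\beta}{L\eta_0^2}\Big).$$

**Proof of Theorem 1.** The schedule gives $m\lesssim H$ batches. Let $Y_j=u_j+8DHe_j\le2$. Since $32D^2H\tau\eta_0\le1/(64\tau)$, Lemma 8 gives
$$Y_{j+1}\le\Big(1-\frac1{64\tau}\Big)Y_j+\zeta_j,\qquad \zeta_j\lesssim\frac b\tau+\frac{D^2}{n_j}+\frac{D^2\bar\beta}{\eta_0^2Ln_j}+D^2H\sqrt{\frac{\bar\beta}{Ln_j}}.$$
Put $a_j=(1+\frac1{128\tau})^{j-r}$, so that $a_j\le n_j\le2a_j$. Then
$$a_{j+1}Y_{j+1}\le\Big(1-\frac1{128\tau}\Big)a_jY_j+2n_j\zeta_j.$$
Sum over $r<j<m$, and use $\sum_{r<j<m}Ln_j\le T$ and Cauchy–Schwarz. This yields
$$L\sum_{j>r}n_jY_j\lesssim bT+\tau\Big(HD^2L+H^{13}D^6\bar\beta+H^{3/2}D^2\sqrt{\bar\beta T}\Big).$$
Substitute this in Lemma 3. Lemma 7, together with $\tau\bar\beta\le H\beta$ and $n_0\le T$, gives the theorem. ∎

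## 5 Lower Bounds

The number of updates in Theorem 1 is optimal among all algorithms.

**Theorem 2.** *Fix $\epsilon\in(0,1/2]$. Let $T$ be sufficiently large and let $2\le\tau\le T^\epsilon$. There is a prior on a family satisfying A1 and A2, with $D,\log N\le T^{3\epsilon}$, on which every learner with at most $\epsilon\tau\log T/100$ batches has $R_T\ge T^{0.9}$. This holds even if the batches end at stopping times.*

Taking $\epsilon$ small shows that any guarantee of the form $\mathrm{poly}(\tau,D,\log N,\log T)\sqrt T$ requires $\Omega(\tau\log T)$ batches. Thus the $\log\log T$ schedules known for episodic tabular problems have no counterpart here, even for $\tau=2$.

A1 cannot be weakened to the bounded-span condition of Theocharous et al.

**Theorem 3.** *For each $T$ there is a prior on two weakly communicating MDPs, with three states, two actions and bias span one, on which every learner with $m$ batches at fixed times has $R_T\ge T/(22m)-1$.*

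Frequent draws are needed too, as an elementary poor-prior example shows (compare Liu and Li [2016]). Take two states with losses $0$ and $1$, and let $\Theta=\{0,1\}$. Action $0$ moves to a uniformly random state, and action $1$ moves to the state with loss $1-\theta$. Suppose PSRL makes at most $K$ draws, and give $\theta=1$ prior mass $1/(2K)$. The posterior does not change until action $1$ is played, so with probability at least $1/2$ that action is never played. Hence $R_T\ge T/(8K)-1$. For DS-PSRL this is of order $T/\log T$.

## 6 Application to Smooth Models and Sequential Recommendations

A2 holds whenever the dynamics are close to a short expansion in the parameter.

**Lemma 9.** *Suppose there are functions $g_i$ with $|g_i|\le1$ and signed kernels $\phi_i$ with $|\phi_i(S|z)|\le T$ such that*
$$\Big|P_\theta(S|z)-\sum_{i=1}^pg_i(\theta)\phi_i(S|z)\Big|\le T^{-11}\qquad\text{for all }\theta,z,S.$$
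*Then A2 holds with $D,\log N\lesssim p\log(pT)$, provided this bound on $D$ is less than $T$.*

**Smooth Dynamics.** Lemma 9 covers linear mixture models directly. Suppose instead that $\Theta=[-1,1]^d$ and that each map $\theta\mapsto P_\theta(S|z)$ extends holomorphically to a fixed complex neighborhood, with a common bound. The Chebyshev expansion then converges geometrically, so $p=O(\log^dT)$ terms suffice. Under A1, an analytic parameter of fixed dimension therefore gives $\widetilde O(\sqrt T)$ regret on any state and action space.

Lipschitz continuity alone is not enough. Take $K=\lceil T^{1/3}\rceil$ actions, where action $a$ succeeds with probability $\frac12+c(\frac1K-|\theta-\frac aK|)_+$. This family contains the instances behind the $\Omega(\sqrt{KT})=\Omega(T^{2/3})$ bound of Auer et al. [2002].

**Recommendations.** In the model analyzed by Theocharous et al., a user with history $X$ chooses item $a$ with passive probability $v=P(a|X)$. Recommending $a$ raises this probability to $v^{1/\theta}$ and rescales the others, so the transition law is affine in $v^{1/\theta}$. For $\theta\in[1,\bar\theta]$,
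$$v^{1/\theta}=\sum_{i\ge0}\frac{v\,(\log(1/v))^i}{i!}\Big(1-\frac1\theta\Big)^i.$$
The coefficients are Poisson probabilities, so $\lceil11\bar\theta\log T\rceil$ terms give error at most $T^{-11}$, uniformly in $v$. If each of $d$ item categories has its own propensity, Lemma 9 applies with $p\lesssim d\bar\theta\log T$.

Suppose also that the user's history is cleared with probability $1/\tau$ at each step, which gives A1. Theorem 1 then yields $\widetilde O(\sqrt T)$ regret with a number of updates that does not depend on $d$. The earlier analysis required one propensity, finitely many values for it, and passive probabilities bounded away from $0$ and $1$. None of these conditions is needed here.

## 7 Summary and Conclusions

In uniformly mixing problems of bounded complexity, $\Theta(\tau\log T)$ updates are necessary and sufficient for $\sqrt T$ regret with polynomial dependence on the problem parameters. Posterior sampling attains this on a deterministic schedule, for every prior and without a concentration assumption. The algorithm needs an upper bound on $\tau$, and by default it calls the planner $\widetilde O(\tau\sqrt T)$ times. It remains open whether the same number of updates is compatible with the optimal dependence of the regret on $\tau$ and $D$.

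# Appendices

## A Proof of Lemma 2

We use the standard square-root likelihood argument [Zhang, 2006]. Suppose first that the data come from some $\theta_0\in\Theta_0$, and let $\hat\theta$ maximize the likelihood over $\Theta_0$. Two densities at total variation distance $\Delta$ satisfy $\int\sqrt{pq}\le e^{-\Delta^2/2}$. So for each $\theta\in\Theta_0$, the process
$$\prod_t\sqrt{\frac{p_\theta(x_{t+1}|z_t)}{p_{\theta_0}(x_{t+1}|z_t)}}\;e^{\Delta_{\theta,\theta_0}(z_t)^2/2}$$
is a nonnegative supermartingale. By Markov's inequality and a union bound, with probability at least $1-T^{-9}$,
$$\sum_t\Delta_{\hat\theta,\theta_0}(z_t)^2\le18\log(NT).\tag{2}$$

For general $\theta_*$, the law of the history is within $T^{-9}$ of its law under the approximating $\theta_0$. Take $V_j=\{\theta:\sum_t\Delta_{\theta,\hat\theta}(z_t)^2\le\beta/4\}$, using the data before batch $j$. Both properties of $V_j$ follow from the triangle inequality.

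For the second claim, condition on $(\mathcal F_j,\theta_*)$. By (C) and (1), the initial states of the even episodes are within $n_j(\gamma+2\tau T^{-10})\le2T^{-9}$ of independent samples from $\rho_{j,\theta_0}$. Let $\hat\rho_j$ maximize their likelihood over $\{\rho_{j,\theta}:\theta\in\Theta_0\}$. The argument for (2) gives $n_j\mathrm{TV}(\hat\rho_j,\rho_{j,\theta_0})^2\le18\log(NT)$, except with probability $3T^{-9}\le\delta$. Another use of (1) completes the proof. ∎

## B Proof of Lemma 3

The warm-up lasts $2rHn_0\lesssim H^2n_0$ steps. Consider a later episode in batch $j$, with draw $\vartheta$ and deterministic length $L'\le L$. By mixing, its conditional expected loss is at most $L'\mu_{\vartheta,\theta_*}(\ell)+2\tau$. Lemma 1, inequality (1) and Lemma 2 give
$$\mathbb E[\mu_{\vartheta,\theta_*}(\ell)-J(\theta_*)]=\mathbb E[\mu_{\vartheta,\theta_*}(\ell)-\mu_\vartheta(\ell)]\le2\tau\,\mathbb E\,\mu_\vartheta(\Delta_{\vartheta,\theta_*})\le2\tau\big(\mathbb E\,\mu_{\theta_*}(w_j)+2\delta\big).$$
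Sum over the at most $\lceil T/L\rceil$ episodes after the warm-up. ∎

## C Proof of Lemma 4

We adapt the counting argument of Russo and Van Roy [2013] to whole episodes. Fix $\epsilon\ge T^{-2}$, and consider the first $h$ points of each of $n_j+1$ episodes. Call a point *wide* if some pair $\theta,\theta'$ has $\Delta_{\theta,\theta'}>\epsilon$ at that point, while $\Delta_{\theta,\theta'}^2$ sums to at most $\beta$ over the points of the other episodes.

Place the wide points into lists one at a time. Each goes to the end of the first list that contains no point of its own episode and over which $\Delta^2_{\theta,\theta'}$, for its pair, sums to at most $\epsilon^2$. The first condition excludes at most $h-1$ lists. Among the remaining lists, the second excludes at most $\beta/\epsilon^2$. By A2 every list has at most $D$ points. So there are at most $D(h+\beta/\epsilon^2)$ wide points.

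Apply this to the even episodes of the batch together with the fresh episode. A fresh point with $w_{j+1}>\epsilon$ is wide. By (C) and exchangeability,
$$\mathbb E\Big[\sum_{s\le h}\mathbf 1\{w_{j+1}(z'_s)>\epsilon\}\,\Big|\,\mathcal F_j,\theta_*\Big]\le\frac{D(h+\beta/\epsilon^2)}{n_j+1}+hn_j\gamma.$$
Finally, $f\le T^{-2}+\int_{T^{-2}}^1\mathbf 1\{w_{j+1}>\eta\sqrt y\}\,dy$. Integrating the last display gives the lemma. ∎

## D Proof of Lemma 5

Make $\nu$ a probability measure by adding a dummy point at which every $\Delta_{\theta,\theta'}$ vanishes. Let $z_1,\dots,z_k$ be independent samples from $\nu$, and define
$$\psi(z)=\mathbb P(z\text{ is }\eta\text{-independent of }z_1,\dots,z_k).$$
Among any $k+1$ points, those that are $\eta$-independent of all the others form a sequence as in A2. There are therefore at most $D$ of them, and exchangeability gives $\nu(\psi)\le D/(k+1)$.

Now fix a history and a point $z$ with $w_{j+1}(z)>\eta$. Some pair satisfies $\Delta_{\theta,\theta'}\le w_{j+1}$ everywhere and $\Delta_{\theta,\theta'}(z)>\eta$. Either $z$ is $\eta$-independent of the samples, or $\sum_i\Delta_{\theta,\theta'}(z_i)^2>\eta^2$. In the second case $\sum_if(z_i)\ge1$. Taking expectations over the samples gives $1\le\psi(z)+k\nu(f)$. ∎

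## E Proof of Lemma 6

Let $\pi'$ be the policy in the hypothesis and let $\pi$ be any policy. Define a third policy $\sigma$ that equals $\pi'$ on $A$ and $\pi$ outside $A$.

Started from its stationary law, the chain of $\pi'$ lies in $A$ at all times $0,\dots,\tau$ with probability at least $1-(\tau+1)/(8\tau)\ge3/4$. The same is true of $\sigma$ from this initial law, since the two policies agree on $A$. Applying A1 to $\sigma$ shows that, from every state, its chain lies in $A$ at time $\tau$ with probability at least $1/4$.

The chains of $\sigma$ and $\pi$ agree until they enter $A$. So from every state, $\pi$ enters $A$ by time $\tau$ with probability at least $1/4$. By the Markov property, the probability in the lemma is at most $(3/4)^{H/\tau-1}\le T^{-20}$. ∎

## F Proof of Lemma 7

Let $\Sigma_j=H\sum_{i<j}\hat\rho_i$. This measure is $\mathcal F_j$-measurable and has mass at most $128H^2$ during the warm-up. Define the potential
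$$\Phi_j(\theta)=\mu_\theta(U_j)+\big|(\mu^X_\theta-\Sigma_j)_+\big|\in[0,2].$$
Both terms are nonincreasing in $j$. Batch $j\le r$ *succeeds* if $\Phi_j(\theta_*)-\Phi_{j+1}(\theta_*)\ge1/(32H)$, and otherwise it *fails*. At most $64H$ batches can succeed.

We claim that, for every event $E\in\sigma(\mathcal F_j,\theta_*)$ on which $\theta_*$ is not ready at batch $j$,
$$\mathbb P(E,\ \text{batch }j\text{ fails})\le\tfrac14\mathbb P(E)+\xi,\qquad \xi\lesssim H^{17}D^6\bar\beta/n_0.\tag{3}$$

**Step 1: paths from the learner's region to the unknown set.** Condition on $\mathcal F_j$ and let $\theta$ be a parameter that is not ready. By the Hahn decomposition, there is a set $A$ with $\mu_\theta^X\le H\rho_{j,\theta}$ on $A$ and the reverse inequality on $A^c$. It can be chosen jointly measurably in $\theta$ and the history. Then $\rho_{j,\theta}(A^c)\le1/H\le1/(8\tau)$. Since $\rho_{j,\theta}$ is a mixture of stationary laws in model $\theta$, Lemma 6 applies to $A$.

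Run $\pi_\theta$ in model $\theta$ from a state $x$. Let $G_\theta(x,\cdot)$ be the sub-probability law of the first pair in $U_j$, on the event that it is among the first $H$ pairs. For $x\in A$, let $G'_\theta(x,\cdot)\le G_\theta(x,\cdot)$ be its restriction to the event that all later states, up to and including that of this pair, lie outside $A$. Decomposing the ideal chain by its last visit to $A$ gives
$$\int_A\mu_\theta^X(dx)\,G'_\theta(x,\cdot)\le\mu_\theta|_{U_j}.\tag{4}$$

The left side of (4) has mass at least $1/(8H)$. Indeed, with probability at least $1/2-HT^{-20}\ge1/4$, the ideal chain visits $U_j$ at some time $t\in[0,H)$ and also visits $A$ during $(t-H,t]$. The last such visit to $A$ starts a path counted by $G'_\theta$, and it occurs at one of at most $2H$ times. A union bound over these times proves the assertion.

Split $\mu^X_\theta|_A$ into
$$\alpha_\theta=(\mu_\theta^X\wedge\Sigma_j)|_A,\qquad \alpha'_\theta=(\mu_\theta^X-\Sigma_j)_+|_A.$$
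Both measures are at most $H\rho_{j,\theta}$, and $\alpha_\theta\le\Sigma_j$.

**Step 2: the case $|\alpha'_{\theta_*}|\ge1/(16H)$.** The second term of the potential falls by at least
$$|\alpha'_{\theta_*}\wedge H\hat\rho_j|\ge|\alpha'_{\theta_*}|-H\,\mathrm{TV}(\rho_{j,\theta_*},\hat\rho_j).$$
We have $H\sqrt{\beta/n_0}\le1/(32H)$. So by Lemma 2 the batch succeeds, outside an event of unconditional probability $\delta$.

**Step 3: the case $|\alpha'_{\theta_*}|<1/(16H)$.** Now $\alpha_{\theta_*}G'_{\theta_*}$ has mass at least $1/(16H)$, and by (4) it is dominated by $\mu_{\theta_*}|_{U_j}$. Failure therefore implies
$$(\alpha_{\theta_*}G_{\theta_*})(U_{j+1})\ge1/(32H).\tag{5}$$

Given $\mathcal F_j$, let $B$ be the set of parameters in $V_j$ that fall in this case and for which $E$ occurs. Assume $p=\Pi_j(B)>0$. For each state $x$, put
$$\nu_x=\frac1p\int_BG_\vartheta(x,\cdot)\,\Pi_j(d\vartheta).$$
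Apply Lemma 5 to $\nu_x$ with $k=2^{15}H^3D$ and $\eta=\eta_0$, obtaining $\psi_x$. The two upper bounds on $\alpha_{\theta_*}$ give
$$(\alpha_{\theta_*}G_{\theta_*})(U_{j+1})\le\int\Sigma_j(dx)\,G_{\theta_*}(x,\psi_x)+kH\int\rho_{j,\theta_*}(dx)\,\nu_x(f).\tag{6}$$

The integral of the first term over $\theta_*\in B$ equals $p\int\Sigma_j(dx)\nu_x(\psi_x)$. This is at most $128H^2Dp/k=p/(256H)$.

For the second term, take $\vartheta,\theta_*\in V_j$. As in the simulation lemma of Kearns and Singh [2002], couple the runs of $\pi_\vartheta$ from $x$ in models $\vartheta$ and $\theta_*$. Before they reach $U_j$, they separate with probability at most $\eta_0$ per step. Hence $G_\vartheta(x,f)$ is at most $H\eta_0$ plus the expected sum of $f$ over $H$ steps in model $\theta_*$. Averaging over $x\sim\rho_{j,\theta_*}$ and $\vartheta\sim\Pi_j$ produces a fresh episode. So for $\theta_*\in B$, Lemma 4 gives
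$$\mathbb E\Big[\int\rho_{j,\theta_*}(dx)\,\nu_x(f)\,\Big|\,\mathcal F_j,\theta_*\Big]\le H\eta_0+\frac{4D\bar\beta}{p\,\eta_0^2n_0}.$$
Since $kH^2\eta_0\le1/(256H)$, inequality (6) yields
$$\mathbb E\big[\mathbf 1\{\theta_*\in B\}(\alpha_{\theta_*}G_{\theta_*})(U_{j+1})\,\big|\,\mathcal F_j\big]\le\frac p{128H}+\frac{4kHD\bar\beta}{\eta_0^2n_0}.$$
Apply Markov's inequality to (5) and average over $\mathcal F_j$. Adding $2\delta$ for the exceptional events of Lemma 2 proves (3).

**Step 4: counting successes.** Integrating (3) over level sets gives
$$\mathbb E[g\,\mathbf 1\{\text{batch }j\text{ fails}\}]\le\tfrac14\mathbb Eg+\xi$$
for every $\sigma(\mathcal F_j,\theta_*)$-measurable $g\in[0,1]$ that vanishes when $\theta_*$ is ready.

Let $I_j$ indicate that $\theta_*$ is not ready at batch $j$, and let $S_j$ count the successes among the first $j$ batches. Define
$$\varphi_j(s)=\mathbb P\big(s+\mathrm{Bin}(r-j,3/4)\le64H\big),$$
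so that $\varphi_{j-1}(s)=\frac14\varphi_j(s)+\frac34\varphi_j(s+1)$. Taking $g=I_j[\varphi_j(S_{j-1})-\varphi_j(S_{j-1}+1)]$ and using $I_{j+1}\le I_j$, we get
$$\mathbb E[I_{j+1}\varphi_j(S_j)]\le\mathbb E[I_j\varphi_{j-1}(S_{j-1})]+\xi.$$
Since $S_r\le64H$, we have $\varphi_r(S_r)=1$. Hoeffding's inequality now gives $b\le\varphi_0(0)+r\xi\le e^{-16H}+r\xi$. ∎

## G Proof of Lemma 8

**Step 1: a halving inequality.** Let $(q_\theta)$ be an $\mathcal F_j$-measurable family of sub-probability measures, with $q_\theta=0$ for $\theta\notin V_j$. Suppose that, for an $\mathcal F_j$-measurable function $\varepsilon\ge0$,
$$q_\vartheta(g)\le\mu_{\vartheta,\theta}(g)+\varepsilon(\vartheta)\qquad\text{for all }\vartheta,\theta\in V_j\text{ and }0\le g\le1.\tag{7}$$
We show that, for $\eta\in[1/T,1]$,
$$\mathbb E\,q_{\theta_*}(w_{j+1}>\eta)\le\frac12\mathbb E|q_{\theta_*}|+2D\,\mathbb E\,\varepsilon(\theta_*)+\frac{10D^2}{n_j}\Big(1+\frac{\bar\beta}{L\eta^2}\Big).\tag{8}$$

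Condition on $\mathcal F_j$. Let $a=\int|q_\vartheta|\,\Pi_j(d\vartheta)$, which we may assume positive, and let $\nu=a^{-1}\int q_\vartheta\,\Pi_j(d\vartheta)$. Lemma 5 with $k=2D$ gives
$$q_{\theta_*}(w_{j+1}>\eta)\le q_{\theta_*}(\psi)+2D\,|q_{\theta_*}|\,\nu(f).$$
The first term has conditional mean $a\nu(\psi)\le a/2$.

For the second term, let $\bar\mu=\int\mu_{\vartheta,\theta_*}\Pi_j(d\vartheta)$. When $\theta_*\in V_j$, condition (7) gives $a\nu(f)\le\bar\mu(f)+\Pi_j(\varepsilon)$. Each of the last $L-H\ge L/2$ points of a fresh episode has law within $\gamma$ of $\bar\mu$. So Lemma 4 gives
$$\mathbb E[\bar\mu(f)\mid\mathcal F_j,\theta_*]\le\frac{5D}{n_j}\Big(1+\frac{\bar\beta}{L\eta^2}\Big).$$
This bound does not depend on $\theta_*$, and $|q_{\theta_*}|/a$ has conditional mean one given $\mathcal F_j$. This proves (8).

**Step 2: the bound on $e_{j+1}$.** For $\theta\in V_j$, let $q_\theta$ be the restriction of $\mu_\theta$ to $\{w_j>\eta\}$. By (1), condition (7) holds with $\varepsilon(\theta)=2\tau\mu_\theta(w_j)$. Since $w_{j+1}\le w_j$, inequality (8) gives
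$$\mathbb E\mu_{\theta_*}(w_{j+1}>\eta)\le\frac12\mathbb E\mu_{\theta_*}(w_j>\eta)+4D\tau(e_j+u_j)+\frac{10D^2}{n_j}+\min\Big\{1,\frac{10D^2\bar\beta}{Ln_j\eta^2}\Big\}+\delta.$$
The minimum is justified because the left side is at most one. Integrate over $\eta\in[1/T,\eta_0]$, using $\int_0^\infty\min\{1,y/\eta^2\}\,d\eta=2\sqrt y$. The range $\eta<1/T$ contributes at most $1/T$, which is absorbed because $Ln_j\le T$. This proves the first inequality.

**Step 3: the bound on $u_{j+1}$.** For $\theta\in V_j$, use its ideal chain to define
$$q_\theta(\cdot)=\mathbb P(z_0,\dots,z_{H-1}\notin U_j,\ z_H\in U_j\cap\cdot).$$
To check (7), couple the ideal chain of $\vartheta$ with a run of $\pi_\vartheta$ in model $\theta$ from the same $z_0$. The probability that they first separate within $H$ steps, at a pair outside $U_j$, is at most $H\mu_\vartheta(\min\{w_j,\eta_0\})$. At time $H$ the second chain has law within $\gamma$ of $\mu_{\vartheta,\theta}$. So (7) holds with $\varepsilon(\vartheta)=H\mu_\vartheta(\min\{w_j,\eta_0\})+\gamma$.

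Since $q_\theta\le\mu_\theta|_{U_j}$, we have $\mu_\theta(U_j\setminus U_{j+1})\ge|q_\theta|-q_\theta(U_{j+1})$. Inequality (8) with $\eta=\eta_0$ now gives
$$u_{j+1}\le u_j-\frac12\mathbb E|q_{\theta_*}|+2DHe_j+2D\gamma+\frac{10D^2}{n_j}\Big(1+\frac{\bar\beta}{L\eta_0^2}\Big).\tag{9}$$

It remains to bound $|q_\theta|$ from below for a ready $\theta\in V_j$. Let $u=\mu_\theta(U_j)$, and let $s_h$ be the probability that the ideal chain avoids $U_j$ throughout a window of $h$ steps. Thus $s_H\ge1/2$.

By stationarity, $s_h-s_{h+1}$ is the probability that a given time is a visit to $U_j$ preceded by $h$ non-visits. This is nonincreasing in $h$ and equals $|q_\theta|$ at $h=H$. Mixing gives $s_{3H}\le s_H(s_H+\gamma)$. Therefore
$$|q_\theta|\ge\frac{s_H-s_{3H}}{2H}\ge\frac{1-s_H}{4H}-\gamma.$$
From any state, the expected number of visits to $U_j$ in $H$ steps is at most $Hu+2\tau$. Conditioning on the first visit in a stationary window gives
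$$Hu\le(1-s_H)(Hu+2\tau)\le\tfrac12Hu+2\tau(1-s_H).$$
Hence $1-s_H\ge Hu/(4\tau)$ and $|q_\theta|\ge u/(16\tau)-\gamma$. It follows that $\mathbb E|q_{\theta_*}|\ge(u_j-b-\delta)/(16\tau)-\gamma$. Substituting in (9) proves the second inequality. ∎

## H Proof of Corollary 1

This is the usual minimax argument. Let $R$ be the bound of Theorem 1. Each prior on $\Theta_0$ defines a version of GS-PSRL, and hence a vector in $\mathbb R^{\Theta_0}$ of expected regrets. Suppose the convex hull of these vectors missed $(-\infty,R+1)^{\Theta_0}$. A separating hyperplane would then give a prior under which every version has Bayes regret at least $R+1$, contradicting Theorem 1 for that prior.

So some mixture has regret below $R+1$ throughout $\Theta_0$. Replacing $\theta$ by its approximation in $\Theta_0$ changes the law of the history by at most $T^{-9}$. By (1), it changes $J$ by at most $2\tau T^{-10}$. The bound therefore extends to $\Theta$. ∎

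## I Proofs of Theorems 2 and 3

**Theorem 2.** We add random restarts to a combination lock of the kind used in episodic lower bounds [Huang et al., 2022; Zhang et al., 2022]. Let $h=\lfloor\tau\log T/20\rfloor$, $A=\lceil T^\epsilon\rceil$ and $k=\lceil2/\epsilon\rceil$. The states are $0,\dots,h$ and $\bot$, the initial state is $0$, and the loss is $\mathbf 1\{x=\bot\}$. The parameter consists of independent uniform actions $\theta_0,\dots,\theta_{h-1}\in\{1,\dots,A\}$.

At every step the chain restarts at $0$ with probability $1/\tau$. Otherwise, in state $i<h$, action $\theta_i$ leads to $i+1$ and all other actions lead to $\bot$, while $h$ and $\bot$ stay fixed. The restarts give A1, and $J(\theta)=0$. We can take $D=(h+2)A$ and $\log N=h\log A$, both of which are at most $T^{3\epsilon}$ for large $T$.

Let $g$ be the deepest state visited before a batch, and suppose $g+k<h$. Given the history and the committed policies, $\theta_{g+1},\dots,\theta_{g+k}$ are independent and uniform. To pass state $g+k$, the committed policies must match these $k$ actions at $k$ consecutive times. This has probability at most $TA^{-k}\le1/T$, wherever the batch ends.

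With $m\le\epsilon\tau\log T/100$ batches we have $mk<h$. So state $h$ is reached with probability at most $m/T$. If it is never reached, any $h$ consecutive steps without a restart end in $\bot$. Using $(1-1/\tau)^\tau\ge1/4$, we obtain for large $T$
$$R_T\ge(T-h)4^{-h/\tau}-m\ge\tfrac12T^{0.93}-m\ge T^{0.9}.\qquad∎$$

**Theorem 3.** The idea is to make a new decision appear in the middle of a batch (compare Wang et al. [2021]). The states are $o$, $y$ and $y'$, the loss is $\mathbf 1\{x=y'\}$, and $\theta$ is uniform on $\{0,1\}$. The chain starts at $o$. Under either action it moves from $o$ to $y$ with probability $1/T$, and otherwise stays. From $y$ or $y'$, action $\theta$ leads to $y$ and the other action leads to $y'$. Then $J(\theta)=0$ and the bias is $\mathbf 1\{x=y'\}$.

Each $s\in\{2,\dots,T\}$ is the time of first arrival at $y$ with probability at least $1/(eT)$. Suppose the batch containing $s$ ends at time $t$. The policies of that batch are independent of $\theta$, so we may couple the two models to share them. If both copies are at $y$, one of them is at $y'$ one step later. The expected loss during $[s,t]$ is therefore at least $(t-s)/4$. For batch lengths $T_1,\dots,T_m$, this gives
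$$R_T\ge\frac1{8eT}\sum_{j=1}^m(T_j-1)(T_j-2)\ge\frac T{22m}-1.\qquad∎$$

## J Proof of Lemma 9

Partition $[-1,1]^p$ into cubes of side $1/(2pT^{11})$. For each cube that meets the range of $g=(g_1,\dots,g_p)$, choose one parameter mapped into it. These parameters form a set $\Theta_0$ as in A2, with $\log N\lesssim p\log(pT)$.

For $D$, we use the determinant argument of Russo and Van Roy [2013]. Take a sequence $z_1,\dots,z_n$ as in A2 with $n\le T$, and let $(\theta_i,\theta_i')$ be the pair that witnesses the independence of $z_i$. Choose a set $S_i$ with $P_{\theta_i}(S_i|z_i)-P_{\theta_i'}(S_i|z_i)>\epsilon$. Put $v_i=g(\theta_i)-g(\theta_i')$ and $y_i=(\phi_l(S_i|z_i))_{l\le p}$. Then
$$v_i^\top y_i\ge\epsilon/2,\qquad\sum_{l<i}(v_i^\top y_l)^2\le3\epsilon^2.$$
Let $M_i=\frac{\epsilon^2}{4p}I+\sum_{l<i}y_ly_l^\top$. We have $v_i^\top M_iv_i\le4\epsilon^2$, so Cauchy–Schwarz gives $y_i^\top M_i^{-1}y_i\ge1/16$. Bounding the determinant by the trace,
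$$(17/16)^n\le\frac{\det M_{n+1}}{\det M_1}\le(1+4pT^7)^p.$$
Thus $n\lesssim p\log(pT)$. When this bound is less than $T$, applying it to prefixes also excludes longer sequences. ∎
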